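# State Price Densities by Rearrangement: Consistency on Both Sides of a Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Pilz obtain a state price density by sorting the slopes of a kernel estimate of the call price function and differentiating the result. We determine the bandwidths for which this estimator is $L^1$-consistent. Let $h_r,h_d\to0$ be the bandwidths of the regression and sorting steps, with $nh_r/\log n\to\infty$. Suppose that the kernels are smooth, the design density is smooth and positive around the window of strikes, and the errors have four moments. For every state price density whose mass in the window lies strictly between 0 and 1, consistency holds if and only if
$$nh_r^3/\log n\to\infty\qquad\text{and}\qquad nh_r^5+(nh_r^5)^{-1}+h_d/h_r\to\infty .$$
If $h_d=O(h_r)$, the estimator therefore fails at the classical order $h_r\asymp n^{-1/5}$, where we compute its limiting error. It recovers at smaller bandwidths, although the second derivative of the kernel estimate then diverges. In that range, for Gaussian errors, smooth positive densities and small $h_d$, we find the exact asymptotic $L^1$ error on interior intervals and a normal limit at a fixed slope.

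Keywords: Bandwidth choice, monotone rearrangements, occupation density, state price density

## 1 Introduction

By the identity of Breeden and Litzenberger (1978), the second derivative of the call price $C$ with respect to the strike is the discounted state price density (SPD) $p$. Nonparametric estimators built on this identity include those of Aït-Sahalia and Lo (1998), Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006). The second derivative of a kernel estimate with bandwidth $h_r$ has variance of order $1/(nh_r^5)$, so that it is consistent only if $nh_r^5\to\infty$.

Birke and Pilz (2007) enforce the no-arbitrage constraints by sorting the slopes of a kernel estimate, following Dette, Neumeyer and Pilz (2006) and Birke and Dette (2007). Their Remark 3.1 proposes the derivative of the sorted slopes as an estimator of the SPD. Their theorems concern only the price, under conditions which force $nh_r^5\to\infty$. Users of the method will, however, tend to choose $h_r$ with the price in mind. This raises the question of which bandwidths yield the correct SPD.

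The statistical theory of rearrangement deals with the values of the sorted function. Chernozhukov, Fernández-Val and Galichon (2010) prove error reduction and a functional delta method. Anevski and Fougères (2019) derive nonstandard pointwise limits. Dette, Kroll and Volgushev (2026) treat flat targets, and Lachièze-Rey and Davydov (2011) obtain deterministic limits for rearranged noise. For derivatives, the closest result is Coron's (1984) theorem on the continuity of rearrangement in $W^{1,q}(\mathbb R)$. It presupposes that the unsorted derivatives converge. We know of no result on recovering a derivative by sorting when they do not.

In this paper we show that the set of good bandwidths has a gap. In the model of section 2, for $h_d=O(h_r)$ and an SPD with mass strictly between 0 and 1 in the window, the picture is as follows.

| bandwidth | unsorted second derivative | rearranged SPD |
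|---|---|---|
| $h_r\gg n^{-1/5}$ | consistent | consistent |
| $h_r\asymp n^{-1/5}$ | inconsistent | inconsistent |
| $(\log n/n)^{1/3}\ll h_r\ll n^{-1/5}$ | diverges | **consistent** |
| $h_r=O((\log n/n)^{1/3})$ | diverges | inconsistent |

The third line has a simple explanation. The reciprocal of the rearranged SPD is the occupation density of the estimated slope, that is, a sum over its level crossings. Without noise a level is crossed once, and the sum is correct. With much noise it is crossed many times, and a law of large numbers makes the sum correct again. At the order $n^{-1/5}$, which is optimal for the price when the kernel has order two, neither mechanism operates.

We use several known ideas. Occupation densities are surveyed by Geman and Horowitz (1980), and the crossing formula for rearrangements is Proposition 1 of Chernozhukov et al. (2010). Dispensing with smoothness by a Scheffé argument is familiar from $L^1$ density estimation (Devroye, 1983). A logarithmic factor like the one in our variance was found by Sköld and Hössjer (1999) for kernel density estimates from differentiable stationary processes.

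Section 2 introduces the model and the limit process. Section 3 contains the results, section 4 gives an exactly solvable example, and section 5 concludes. All proofs are collected in the appendix.

## 2 Preliminaries: The estimator and occupation densities

### 2.1 The rearranged state price density

We normalize the discount factor to 1 and the window of strikes to $[0,1]$. The observations are i.i.d. and satisfy
$$Y_i=C(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$
where $\varepsilon_i$ is independent of $X_i$ and has mean 0, variance 1 and a finite fourth moment. The following assumptions hold throughout.

**(M)** On an open interval $D\supset[0,1]$, the density $f$ of $X_i$ is positive and twice continuously differentiable, and $\sigma$ is positive and continuous. The slope $F=C'$ is nondecreasing and absolutely continuous on $D$, with $-1\le F\le0$. We put $p=F'$.

**(K)** The kernel $K_r$ is four times continuously differentiable on $\mathbb R$, vanishes outside $(-1,1)$, and satisfies $\int K_r=1$ and $\int zK_r(z)dz=0$. The kernel $K_d$ is a continuous symmetric density which is positive exactly on $(-1,1)$.

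**(B)** The bandwidths are positive, $h_r,h_d\to0$ and $nh_r/\log n\to\infty$.

The density $p$ may be unbounded or discontinuous and may vanish on arbitrary subsets. The bandwidth $h_d$ may tend to zero arbitrarily fast. Taking $D$ larger than the window excludes the usual boundary bias of kernel regression.

Let $\hat C=\sum_i w_iY_i$ be the Nadaraya-Watson estimator, with weights
$$w_i(v)=K_r\Big(\frac{v-X_i}{h_r}\Big)\Big/\sum_jK_r\Big(\frac{v-X_j}{h_r}\Big),$$
and let $\check C'$ be its derivative $\hat C'$ clipped to $[-1,0]$. With $k_\beta(z)=K_d(z/\beta)/\beta$, define
$$L_n(u)=\int_0^1k_{h_d}(\check C'(v)-u)\,dv,\qquad Q_n(u)=\int_{-\infty}^uL_n(z)\,dz .$$
The function $L_n$ is positive exactly on $(\min\check C'-h_d,\max\check C'+h_d)$, and $Q_n$ maps this interval bijectively onto $(0,1)$. The sorted slope is $\hat F=Q_n^{-1}$, and the estimator of Birke and Pilz is
$$\hat p(x)=\hat F'(x)=1/L_n(\hat F(x)).\tag{1}$$
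In particular,
$$\int_0^1\hat p=\max_{[0,1]}\check C'-\min_{[0,1]}\check C'+2h_d .\tag{2}$$
We write $\|\cdot\|_1$ for the norm of $L^1[0,1]$ and put
$$\tau=(nh_r^3)^{-1/2},\qquad \varsigma=\sigma/\sqrt f,\qquad \kappa_j=\int (K_r^{(j)})^2 .$$
The noise in $\hat C'$ is of order $\tau$.

### 2.2 Occupation densities

For a $C^1$ function $y$ on an interval $J$, let
$$\ell_\beta(y;J)=\int_Jk_\beta(y(t))\,dt\quad(\beta>0),\qquad \ell_0(y;J)=\sum_t\frac1{|y'(t)|},$$
where the sum runs over the simple zeros of $y$ in the interior of $J$. We omit $J$ when it is the whole domain of $y$.

Let $J$ be compact. Substituting $z=y(t)$ near each simple zero shows that $(\beta,y)\mapsto\ell_\beta(y;J)$ is lower semicontinuous on $[0,\infty)\times C^1(J)$. It is continuous at $(\beta,y)$ if $\beta>0$, or if all zeros of $y$ are simple and interior. By Fubini's theorem and the area formula,
$$\int_{\mathbb R}\ell_\beta(y-a;J)\,da=|J|\qquad\text{if }\beta>0\text{ or }y'\neq0\text{ a.e.}\tag{3}$$

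The local limit of the noise is the stationary Gaussian process
$$Z(t)=\int K_r'(t-s)\,dW(s),$$
where $W$ is a Brownian motion. If $T\ne0$ is a compactly supported distribution of order at most two, then
$$\operatorname{Var}T(Z)>0 .\tag{4}$$
Indeed, the Fourier transforms of $T$ and $K_r'$ are nonzero entire functions, so their convolution does not vanish. By (4) and the Hahn-Banach theorem, the law of $Z$ has full support in $C^1(J)$. Finally, we define
$$\Psi(\rho,\beta)=\mathbb E\,\big|1-\ell_\beta\big(t\mapsto t+\rho Z(t);\,\mathbb R\big)\big|,\qquad \rho>0,\ \beta\ge0 .$$

## 3 Asymptotic Behavior of the Rearranged State Price Density

### 3.1 Consistency and the critical bandwidth

**Theorem 3.1** *Assume (M), (K), (B) and $0<\int_0^1p<1$. Then $\|\hat p-p\|_1\to0$ in probability if and only if*
$$\frac{nh_r^3}{\log n}\to\infty\tag{5}$$
*and*
$$nh_r^5+\frac1{nh_r^5}+\frac{h_d}{h_r}\to\infty .\tag{6}$$
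*The sufficiency part holds without the restriction on $\int_0^1p$.*

If (5) fails, extreme values of the estimated slope give $\hat p$ too much mass. The next result describes what happens if (6) fails.

**Theorem 3.2** *Assume (M) and (K), and let $nh_r^5\to c\in(0,\infty)$ and $h_d/h_r\to\beta\in[0,\infty)$. Then*
$$\|\hat p-p\|_1\ \xrightarrow{P}\ \int_{\{x\in[0,1]:\,p(x)>0\}}p(x)\,\Psi\Big(\frac{\varsigma(x)}{\sqrt c\,p(x)},\frac{\beta}{p(x)}\Big)dx .$$
*The function $\Psi$ is strictly positive, so the limit is positive whenever $\int_0^1p>0$.*

**Corollary 3.1** *Theorem 3.2 remains true for positive data-dependent bandwidths with $n\hat h_r^5\to c$ and $\hat h_d/\hat h_r\to\beta$ in probability.*

For a kernel of order two, cross-validation of the price is designed to meet the first condition of the corollary (cf. Härdle, Hall and Marron, 1988). The rule $h_d=h_r^3$ in the simulations of Birke and Pilz meets the second with $\beta=0$. Theorem 3.1 shows that the resulting inconsistency can be removed by increasing $h_r$, by increasing $h_d$, or by decreasing $h_r$.

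**Remark 3.1** The recovery at small bandwidths does not occur if sorting is replaced by projection. If $nh_r^5\to0$, then $|\hat C''(x)|\to\infty$ in probability at every $x$, by Lemma A.1(iv) below. The second derivative of the greatest convex minorant of $\hat C$ equals either $0$ or $\hat C''$ almost everywhere, and so does the positive part of $\hat C''$. Both estimators therefore have $L^1$ error at least $\int_0^1p-o_P(1)$.

### 3.2 Below the critical bandwidth

To describe the undersmoothed range precisely, put
$$\nu^2=\sqrt{nh_r^5}\,\log\frac{\tau}{\max(h_r,h_d)},\qquad
B=-\frac{\kappa_1}2\Big(\frac{\sigma^2}{fp}\Big)'',\qquad
V=\frac{p^3}{\sigma}\sqrt{\frac{2f}{\pi\kappa_2}} .$$

**Theorem 3.3** *Assume (M), (K) and standard normal errors. Let $p$ and $\sigma$ be positive and twice continuously differentiable on $D$, and let $nh_r^3\to\infty$, $nh_r^5\to0$ and $h_d=o(\tau)$.*

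*(i) For $x\in(0,1)$ let $\hat x=Q_n(F(x))$ be the strike at which the sorted slope equals $F(x)$. Then $\hat x\to x$ in probability and*
$$\hat p(\hat x)-p(\hat x)=\tau^2B(x)+\nu\sqrt{V(x)}\,\xi_n+o_P(\tau^2+\nu),\qquad \xi_n\xrightarrow{D}\mathcal N(0,1).$$

*(ii) For every compact interval $I\subset(0,1)$, with $\xi\sim\mathcal N(0,1)$,*
$$\int_I|\hat p-p|=\int_I\mathbb E\,\big|\tau^2B(x)+\nu\sqrt{V(x)}\,\xi\big|\,dx+o_P(\tau^2+\nu).$$

Since $-F(x)$ is the price of a digital option, part (i) concerns the strike with a prescribed digital price. We do not claim a normal limit at a deterministic strike.

The usual roles of bias and variance are exchanged. The bias is of order $\sigma^2/(nh_r^3)$, which is the variance of the slope estimate. The variance is of order $\sqrt{nh_r^5}/\sigma$ up to the logarithm, so it falls when the bandwidth shrinks or the quotes become noisier. If $h_d\le h_r$ and $B\not\equiv0$ on $I$, the smallest order of the error in this range is
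$$n^{-2/17}(\log n)^{6/17},\qquad\text{attained at}\qquad h_r\asymp n^{-5/17}(\log n)^{-2/17}.$$
This is slower than the conventional rate $n^{-2/9}$ for the same smoothness, so the theorem is not a recommendation to undersmooth.

## 4 Finite Sample Behavior

The three regimes can be seen without asymptotics in a deterministic example. Let $p$ be constant, and let the estimated slope carry a zigzag error, such as alternating bid and ask quotes produce:
$$\hat C'(v)=\text{const}+p\,\big(v+\rho h\,T(v/h)\big).$$
Here $T(t)$ is the distance from $t$ to the nearest even integer. We take $h_d=0$ and consider a full period of levels that is unaffected by clipping and by the ends of the window. By the substitution $u=\hat F(x)$, the relative $L^1$ error of $\hat p$ is the average of $|1-pL_n(u)|$ over these levels.

For $\rho\le1$ sorting changes nothing and the error is $\rho$. For $\rho>1$ write $(\rho-1)/2=k+\vartheta$ with an integer $k$ and $0\le\vartheta<1$. A level has $j=k+1$ downcrossings for a fraction $\vartheta$ of the levels and $j=k$ otherwise, and it always has $j+1$ upcrossings. Hence
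$$pL_n=\frac{j+1}{\rho+1}+\frac j{\rho-1}=1+\frac{2\rho\,(j-k-\vartheta)}{\rho^2-1},$$
and the relative error is $4\rho\,\vartheta(1-\vartheta)/(\rho^2-1)$.

| error before sorting, $\rho$ | 0.1 | 0.5 | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| error after sorting | 0.10 | 0.50 | 1.00 | 0.67 | 0.27 | 0.10 | 0.01 |

The error peaks when the curvature of the noise equals that of the price. In the regression model $\rho$ corresponds to $\tau/h_r=(nh_r^5)^{-1/2}$.

## 5 Conclusion

Sorting the slopes of a kernel estimate does more than remove arbitrage. It can turn a divergent second derivative into a consistent density estimate, with no smoothness assumption on the density. This requires many local violations of convexity, and it fails at the bandwidth order that second-order kernels call for when the price is the target. At that order the SPD is consistent only if $h_d$ is of larger order than $h_r$. The limit law at a fixed strike in the undersmoothed range remains open.

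## Appendix: Proofs

Write $h=h_r$, $b=h_d$, $K=K_r$ and $e=(\log n/nh)^{1/2}=h\tau\sqrt{\log n}$. Then $e\to0$. Also $e=o(h+\tau)$, because $\min(h,\tau)\le n^{-1/5}$. The letter $A$ denotes positive constants that may change from line to line. Decompose $\hat C'=m'+U$, where
$$m=\sum_iw_iC(X_i),\qquad U=\sum_iw_i'\,\sigma(X_i)\varepsilon_i .$$

**Lemma A.1** *For almost every design sequence, the following statements hold conditionally on the design, for large $n$ and uniformly in $v$ in a neighbourhood of $[0,1]$.*

*(i) The weight $w_i$ and its derivatives vanish at $v$ unless $|X_i-v|<h$. There are $O(nh)$ such indices, and for them*
$$nh^{1+j}w_i^{(j)}(v)=K^{(j)}((v-X_i)/h)/f(v)+O(h+e),\qquad 0\le j\le3 .$$

*(ii) For polynomials $P$ of degree at most two with coefficients in a bounded set, and $j=1,2,3$,*
$$h^{j-1}|m^{(j)}(v)-P^{(j)}(v)|\le A(h^2+e)+A\sup_{|z-v|\le h}|F(z)-P'(z)| .$$

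*(iii) The covariances of $t\mapsto U(v+ht)/\tau$ and its first two derivatives differ by $o(1)$ from those of $\varsigma(v)Z$, uniformly for bounded $t$. If $\sigma$ is Lipschitz, then $\operatorname{Var}U(v)=\tau^2\kappa_1\varsigma^2(v)(1+O(h+e))$.*

*(iv) We have $\mathbb E\sup_{|t|\le1}U(v+ht)^2\le A\tau^2$. If $v_n\to x$, then $U(v_n+h\,\cdot)/\tau$ converges in distribution to $\varsigma(x)Z$ in $C^1[-M,M]$, for every $M$.*

**Proof.** For a compactly supported Lipschitz function $H$ put $S_H(v)=(nh)^{-1}\sum_iH((v-X_i)/h)$. Bernstein's inequality on a grid of polynomial size and the Borel-Cantelli lemma give $\sup_v|S_H-\mathbb ES_H|=O(e)$ almost surely. The same argument gives uniformity over the families $H=K^{(j)}(\cdot)K^{(k)}(\cdot+t)$ with $j,k\le3$ and $|t|\le2$.

For smooth $H$ we have $h^jS_H^{(j)}=S_{H^{(j)}}$. Integration by parts shows that the mean of this quantity is $O(h)$ for $j=1$ and $O(h^2)$ for $j\ge2$. It is also $O(h^2)$ for $j=1$ if $\int H=0$. Together with $S_K=f+O(h+e)$, the quotient rule gives (i). Summing products of the weights gives (iii).

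For (ii) let $M_k(v)=\sum_iw_i(v)((X_i-v)/h)^k=S_{H_k}/S_K$, where $H_k(z)=(-z)^kK(z)$. Since $\int H_1=0$, the preceding estimates give, for $1\le j\le 3$,
$$M_1=O(h+e),\qquad h^jM_1^{(j)}=O(h^2+e),\qquad h^jM_2^{(j)}=O(h+e).$$
Now $\sum_iw_iP(X_i)=P+hP'M_1+\frac12h^2P''M_2$. Applying $h^{j-1}\partial_v^j$ to the last two terms yields $O(h^2+e)$. For $R=C-P$ we use $\sum_iw_i^{(j)}=0$ and $\sum_i|w_i^{(j)}|=O(h^{-j})$ to obtain
$$h^{j-1}\Big|\sum_iw_i^{(j)}(v)\{R(X_i)-R(v)\}\Big|\le A\sup_{|z-v|\le h}|R'(z)| .$$
This proves (ii).

By (iii), the squared $H^2[-M,M]$ norm of $U(v+h\,\cdot)/\tau$ has bounded expectation. The compact embedding $H^2\subset C^1$ gives tightness and the bound in (iv). The coefficients of the $\varepsilon_i$ are $O((nh)^{-1/2})$, so Lindeberg's theorem identifies the limit. □

From now on we condition on such a design sequence. All limits pass to the unconditional law by dominated convergence. By (i), the restrictions of $U$ to sets at distance at least $2h$ are independent. By (ii) with $P'\equiv F(v)$, we have $\sup_{[0,1]}|m'-F|\to0$.

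Call $x\in(0,1)$ *regular* if $F$ is differentiable at $x$ with $F'(x)=p(x)>0$. Almost every point of $\{p>0\}$ is regular. At a regular point $-1<F(x)<0$, so clipping does not affect $L_n(F(x))$ for large $n$. Moreover, (ii) gives
$$|m'(v)-F(x)-p(x)(v-x)|+h|m''(v)-p(x)|\le o(h+\tau)+\omega(|v-x|+h),\tag{7}$$
where $\omega$ is nondecreasing and $\omega(s)=o(s)$ as $s\to0$.

**Lemma A.2** *If $\tau^2\log n\to0$, then $\sup_{[0,1]}|\hat C'-F|\to0$ in probability. If $\liminf\tau^2\log n>0$, there is $\eta>0$ such that, with probability tending to one,*
$$\max_{[0,1]}\hat C'>F(1)+\eta\qquad\text{and}\qquad\min_{[0,1]}\hat C'<F(0)-\eta .$$

**Proof.** In the first case $h\ge n^{-1/3}$ eventually. Truncate the errors at $n^{1/4}$. With probability tending to one this changes none of them, and recentring shifts $U$ by $O(h^{-1}n^{-3/4})=o(1)$. The truncated summands are $O(n^{1/4}/nh^2)=o(1/\log n)$, and their total variance is $o(1/\log n)$. The truncated process has Lipschitz constant $O(n)$. Bernstein's inequality on a grid of mesh $n^{-2}$ proves the claim.

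In the second case choose $\eta$ so small that $3\eta\le\frac12\{\operatorname{Var}U(v)\log n\}^{1/2}$ for all $v$ and large $n$. The Berry-Esseen error for $U(v)$ is $O((nh)^{-1/2})$. If $h\ge n^{-1/2}$, this gives $\mathbb P(\pm U(v)>3\eta)\ge n^{-1/5}$. If $h<n^{-1/2}$, then $\tau>n^{1/4}$ and these probabilities are $\frac12+o(1)$. Every fixed interval contains at least $(n/\log n)^{1/3}/A$ points at which the values of $U$ are independent. Apply this to short intervals at the two ends of the window. □

The next lemma transfers the problem from strikes to levels. Put
$$\Lambda_n(x)=p(x)L_n(F(x)).$$

**Lemma A.3** *If $\sup_{[0,1]}|\hat C'-F|+b\to0$ in probability, then*
$$\|\hat p-p\|_1=2\int_0^1p\,(1-\Lambda_n)_+\,dx+o_P(1).$$

**Proof.** Let $g\ge0$ be continuous. The substitution $x=Q_n(u)$ gives
$$\int_0^1\min(\hat p,g)\,dx=\int_{\mathbb R}\min\{1,g(Q_n(u))L_n(u)\}\,du .$$
Levels outside $[F(0),F(1)]$ contribute $o_P(1)$, because the support of $L_n$ converges to this interval. The substitution $u=F(x)$ turns the remaining integral into
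$$\int_{\{p>0\}}\min\{p,\ g(Q_n\circ F)\,\Lambda_n\}\,dx .$$
For $a,\Lambda\ge0$ the number $\min(p,a\Lambda)$ lies between $p\min(1,\Lambda)$ and $a\min(1,\Lambda)$. Also $Q_n(F(x))\to x$ in probability at regular points. Consequently
$$\Big|\int_0^1\min(\hat p,p)-\int_0^1p\min(1,\Lambda_n)\Big|\le2\|g-p\|_1+o_P(1),$$
and $\|g-p\|_1$ can be made arbitrarily small. By (2), $\int_0^1\hat p\to\int_0^1p$. The assertion follows from $|\hat p-p|=\hat p+p-2\min(\hat p,p)$. □

**Proof of Theorem 3.2.** Fix a regular point $x$ and abbreviate $u=F(x)$, $p=p(x)$ and $\varsigma=\varsigma(x)$. Let $y_n(t)=(\hat C'(x+ht)-u)/h$, so that $L_n(u)=\ell_{b/h}(y_n)$. Since $\tau/h\to c^{-1/2}$, Lemma A.1(iv) and (7) show that $y_n$ converges in distribution in $C^1[-M,M]$ to
$$y(t)=pt+c^{-1/2}\varsigma Z(t).$$
Almost surely $y(\pm M)\ne0$ and all zeros of $y$ are simple. The latter is Bulinskaya's lemma: a $C^1$ process with locally bounded one-dimensional densities almost surely has no multiple zero (Azaïs and Wschebor, 2009, Chapter 1). Therefore $\ell_{b/h}(y_n;[-M,M])$ converges in distribution to $\ell_\beta(y;[-M,M])$.

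Next we remove the restriction to $[-M,M]$. For large $n$ we have $|m'(v)-u|\ge|v-x|/A$ whenever $|v-x|\ge h$. Near $x$ this follows from (7), and away from $x$ it follows from the uniform convergence of $m'$ to the monotone function $F$. By Lemma A.1(iv) and Chebyshev's inequality, for large $M$,
$$\mathbb P\big(|y_n(t)|\le b/h\text{ for some }|t|>M\big)\le A\sum_{k\ge M}k^{-2}.$$
The same bound holds for $y$, with $\beta$ in place of $b/h$. Since $p\,\ell_\beta(y)=\ell_{\beta/p}(y/p)$, we obtain
$$\Lambda_n(x)\xrightarrow{D}\Lambda(x)=\ell_{\beta/p}\big(t+\rho Z(t)\big),\qquad \rho=\varsigma/(\sqrt c\,p).$$

At two distinct regular points the processes restricted to $[-M,M]$ are eventually independent, so the limits are independent. By dominated convergence, the variance of $\int p(1-\Lambda_n)_+$ tends to zero and its mean tends to $\int p\,\mathbb E(1-\Lambda)_+$.

By stationarity, $\mathbb E\ell_\gamma(t+\rho Z(t)-a)$ does not depend on $a$, for any $\gamma\ge0$. Split $\mathbb R$ into unit intervals, translate each to $[0,1]$, and average over $a\in[0,1]$. Then (3) shows that this expectation equals 1. Hence $2\mathbb E(1-\Lambda)_+=\mathbb E|1-\Lambda|$, and Lemmas A.2 and A.3 give the stated limit.

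For positivity, take $M>2\gamma$ and $y_0(t)=t/2$. Then $\ell_\gamma(y_0;[-M,M])=2$. By lower semicontinuity and the full support of $Z$, the event $\ell_\gamma(t+\rho Z(t))>3/2$ has positive probability. Thus $\Psi(\rho,\gamma)>0$. □

**Proof of Theorem 3.1.** *Necessity.* If (5) fails, the second part of Lemma A.2 applies along a subsequence. By (2), with probability tending to one,
$$\int_0^1\hat p\ge\min\{0,F(1)+\eta\}-\max\{-1,F(0)-\eta\}.$$
The right side exceeds $\int_0^1p=F(1)-F(0)$, because $F(1)<0$ or $F(0)>-1$. If (6) fails, Theorem 3.2 applies along a subsequence.

*Sufficiency.* By Lemmas A.2 and A.3 and dominated convergence, it suffices to prove
$$L_n(u)\ge1/p-o_P(1)\tag{8}$$
for each regular $x$, where again $u=F(x)$, $p=p(x)$ and $\varsigma=\varsigma(x)$. By (6), every subsequence has a further subsequence of one of the following three types.

*Case 1: $b/(h+\tau)\to\infty$.* By (7) and Lemma A.1, $(\hat C'(x+bt)-u)/b\to pt$ in probability for every $t$. Bounded convergence gives
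$$L_n(u)\ge\int_{-1/p}^{1/p}K_d\Big(\frac{\hat C'(x+bt)-u}b\Big)dt\ \xrightarrow{P}\ \frac1p .$$

*Case 2: $\tau/h\to0$ and $b/h\to\beta<\infty$.* The process $y_n$ of the preceding proof converges in probability to $pt$ in $C^1[-M,M]$. For $M>\beta/p$, lower semicontinuity gives (8).

*Case 3: $N=\tau/h\to\infty$ and $b/\tau\to\beta<\infty$.* For integers $k$ and $t\in[0,1]$ put
$$y_{n,k}(t)=\{\hat C'(x+(k+t)h)-u\}/\tau .$$
For fixed $M$ and large $n$,
$$L_n(u)\ge\frac1N\sum_{|k|\le MN}\min\{M,\ \ell_{b/\tau}(y_{n,k};[0,1])\}.\tag{9}$$
The summands are bounded and 2-dependent, so the right side has variance $O(M^3/N)$. If $k/N\to s$, then by (7) and Lemma A.1(iv), $y_{n,k}$ converges in distribution to $ps+\varsigma Z$ in $C^1[0,1]$. By lower semicontinuity and Fatou's lemma, the lower limit of the mean of the right side of (9) is at least
$$\int_{-M}^M\mathbb E\min\{M,\ \ell_\beta(ps+\varsigma Z;[0,1])\}\,ds .$$
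Almost surely $Z'\ne0$ almost everywhere. By (3) and monotone convergence, this integral increases to $1/p$ as $M\to\infty$. This proves (8). □

**Proof of Corollary 3.1.** Put $h=(c/n)^{1/5}$, and let $U_\lambda$ be the noise term for the bandwidth $\lambda h$, where $\lambda\in[1/2,2]$. Adding $\lambda$ to the grid makes Lemma A.1(i) and (ii) uniform in $\lambda$.

Let $\zeta(t,\lambda)=U_\lambda(v+ht)/\tau$. For $j\le2$ and $k\le1$, the derivative $\partial_t^j\partial_\lambda^k\zeta$ is a linear form in $O(nh)$ errors with coefficients $O((nh)^{-1/2})$, because $K^{(4)}$ is bounded. Sobolev's inequality in each variable gives, uniformly in $v$,
$$\mathbb E\sup_\lambda\|\zeta(\cdot,\lambda)\|^2_{C^1[0,1]}\le A,\qquad
\mathbb E\sup_{|\lambda-1|\le\epsilon}\|\zeta(\cdot,\lambda)-\zeta(\cdot,1)\|^2_{C^1[0,1]}\le A\epsilon .$$
The first bound yields $\sup_{v,\lambda}|U_\lambda(v)|=O_P(\tau h^{-1/2})=o_P(1)$, so Lemma A.3 applies. It also makes the localization to $[-M,M]$ uniform in $\lambda$. By the second bound, the local processes at $\lambda=\hat h_r/h$ have the same joint limits as those at $\lambda=1$. The proof of Theorem 3.2 now applies. □

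**Proof of Theorem 3.3.** Put
$$N=\tau/h,\qquad \delta=\max(h,b)/\tau,\qquad r=\tau^2+\nu .$$
Then $N\to\infty$, $1/N\le\delta\to0$ and $\nu^2=N^{-1}\log(1/\delta)\to0$. Let $\eta_n=h\sqrt{\log n}$. Since $N\eta_n^2=h\tau\log n\to0$, we have $\eta_n=o(\nu)$. Lemma A.1(ii), with $P$ the Taylor polynomial of $C$ at $v$, gives
$$m'-F=O(\tau\eta_n),\qquad h|m''|+h^2|m'''|=o(\tau).\tag{10}$$
Let $Q=F^{-1}$ and $q=Q'=1/p(Q)$. All bounds below are uniform for $u=F(x)$ in a compact subinterval of $(F(0),F(1))$, where clipping has no effect.

*Step 1: Means.* Put $a^2=\kappa_1\varsigma^2(Q)$ and $\Gamma=qa^2$. The variable $\hat C'(v)$ is normal. Replace its law by $\mathcal N(F(v),\tau^2a^2(F(v)))$. By (10) and Lemma A.1(iii), this changes its density at $z$ by at most
$$A\eta_n\tau^{-1}\exp\{-(z-F(v))^2/A\tau^2\},$$
and its distribution function by at most $A\eta_n$. After integration over $v$ both errors are $O(\eta_n)$.

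Now substitute $F(v)=z+\tau s$. The integrated density becomes $\int g_1(z+\tau s,s)\,ds$, and the integrated distribution function becomes $Q(z)+\tau\int g_2(z+\tau s,s)\,ds$, where
$$g_1(w,s)=\frac{q(w)}{a(w)}\varphi\Big(\frac s{a(w)}\Big),\qquad g_2(w,s)=q(w)\Big[\Phi\Big(\frac{-s}{a(w)}\Big)-I\{s\le0\}\Big].$$
The moments in $s$ of orders $0,1,2$ of $g_1$ are $q,0,\Gamma$. Those of orders $0,1$ of $g_2$ are $0,\Gamma/2$. Expand in the first argument, and note that convolution with $k_b$ changes $q$ and $Q$ by $O(b^2)=o(\tau^2)$. This gives
$$\mathbb EL_n(u)=q(u)+\tfrac12\tau^2\Gamma''(u)+o(r),\qquad \mathbb EQ_n(u)=Q(u)+\tfrac12\tau^2\Gamma'(u)+o(r).\tag{11}$$
Furthermore, $Q_n(u)$ is the integral of a $[0,1]$-valued process with dependence range $2h$. Hence $\operatorname{Var}Q_n(u)\le4h=o(\nu^2)$.

*Step 2: A density bound.* Let $y(t)=(\hat C'(x+ht)-u)/\tau$ for $x+ht\in[0,1]$, so that $L_n(u)=\ell_{b/\tau}(y)/N$. By (10), $|\mathbb Ey(t)|\ge|t|/(AN)-1$, while $\mathbb Ey'$ and $\mathbb Ey''$ are uniformly $o(1)$.

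For points $t_1,t_2,t_3$ within distance 2 of each other, possibly coincident, consider the vector of divided differences
$$\big(y(t_1),\ y[t_1,t_2],\ y[t_1,t_2,t_3]\big).$$
The last two entries are averages of $y'$ and $y''/2$. By Lemma A.1(iii), the covariance matrix of this vector is uniformly close to the corresponding matrix for $\varsigma(x+ht_1)Z$. The three functionals are linearly independent, as one sees by applying them to $1,t,t^2$. By (4), the latter matrix is therefore nonsingular, and by continuity and compactness it is uniformly so. Consequently, for $|z_0|\le1$, the density of the vector at $(z_0,z_1,z_2)$ is at most
$$A\,G(t_1)\,e^{-(z_1^2+z_2^2)/A},\qquad G(t)=e^{-t^2/(AN^2)},\qquad \int G=O(N).\tag{12}$$

*Step 3: Reduction to the smoothing parameter $\delta$.* Put $\tilde L_n(u)=\ell_\delta(y)/N$. We claim that
$$\mathbb E|L_n(u)-\tilde L_n(u)|=O(N^{-1/2})=o(\nu).\tag{13}$$
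Only the case $b<h$ needs proof, and then $\delta=1/N$. Let $H(z)=\int_{-\infty}^z(k_\delta-k_{b/\tau})$, so that $|H(z)|\le I\{|z|\le\delta\}$. Choose a smooth $\chi$ with values in $[0,1]$ that equals 0 on $[-1,1]$ and 1 outside $[-2,2]$. Put $\epsilon=\sqrt\delta$ and $\psi(z)=\chi(z/\epsilon)/z$. Integration by parts gives
$$\ell_\delta(y)-\ell_{b/\tau}(y)=\int H'(y)\{1-\chi(y'/\epsilon)\}\,dt+\big[H(y)\psi(y')\big]-\int H(y)\psi'(y')\,y''\,dt .$$
We have $\int|H'|\le2$, $|\psi|\le1/\epsilon$ and $|\psi'(z)|\le Az^{-2}I\{|z|\ge\epsilon\}$. By (12) with coincident points, the expected absolute values of the three terms are $O(N\epsilon)$, $O(\delta/\epsilon)$ and $O(N\delta/\epsilon)$. Each is $O(\sqrt N)$, which proves (13).

*Step 4: Variance.* Since $y$ has dependence range 2,
$$\operatorname{Var}\ell_\delta(y)=2\int\!\!\int_0^2\operatorname{Cov}\big(k_\delta(y(t)),k_\delta(y(t+s))\big)\,ds\,dt ,$$
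where both times are restricted to the domain of $y$. By (12), the products of the means contribute $O(N)$. If $\pi_{t,s}$ is the density of $(y(t),y[t,t+s])$, then
$$\mathbb E\,k_\delta(y(t))k_\delta(y(t+s))=\frac1s\iint K_d(z)K_d(z')\,\pi_{t,s}\Big(\delta z,\frac{\delta(z'-z)}s\Big)dz\,dz' .$$
By (12) and $k_\delta\le A/\delta$, this expectation is at most
$$A\,G(t)\min(1/s,1/\delta).\tag{14}$$

Put $M=\log(1/\delta)$. By (14), the ranges $s\le M\delta$ and $s\ge1/M$ contribute $O(N\log M)=o(NM)$. For $t=Nw$ with $w$ fixed, and uniformly in $M\delta\le s\le1/M$ and $|z|,|z'|\le1$, the density in the integrand converges to
$$\frac1{2\pi\varsigma^2\sqrt{\kappa_1\kappa_2}}\exp\Big(-\frac{p^2w^2}{2\kappa_1\varsigma^2}\Big),$$
where $p$ and $\varsigma$ are evaluated at $x$. The integral of this limit over $w$ is $1/(\sqrt{2\pi\kappa_2}\,\varsigma p)$, and $\int_{M\delta}^{1/M}ds/s\sim M$. Dominated convergence gives
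$$\operatorname{Var}\tilde L_n(u)\sim\nu^2\,\frac{2}{\sqrt{2\pi\kappa_2}\,\varsigma p}=\nu^2\,\frac{V(x)}{p(x)^4}.\tag{15}$$
By (14), this variance is $O(\nu^2)$ uniformly in $u$. Also by (14), the part of $\tilde L_n(u)$ that comes from strikes outside any fixed neighbourhood of $x$ has variance $o(\nu^2)$.

*Step 5: Normality.* Let $T_k$ be the contribution of $[k,k+1]$ to $\ell_\delta(y)$. For $t_1<t_2<t_3$ in this interval put $s=t_3-t_1$ and $s'=\min(t_2-t_1,t_3-t_2)$. If $|y(t_i)|\le\delta$ for all three points, then
$$|y[t_1,t_3]|\le2\delta/s,\qquad |y[t_1,t_3,t_2]|\le4\delta/(ss').$$
Hence (12) yields
$$\mathbb ET_k^3\le A\,G(k)\,\delta^{-2}\int_0^1\min\Big(1,\frac\delta s\Big)\int_0^s\min\Big(1,\frac\delta{ss'}\Big)ds'\,ds\le A\,G(k)\,\delta^{-1/2}.$$
For the last inequality, the outer integrand is at most $\delta$ when $s\le\sqrt\delta$, and at most $\delta^2s^{-2}\{1+\log(s^2/\delta)\}$ otherwise.

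For a standardized sum of 2-dependent variables, the Kolmogorov distance from $\mathcal N(0,1)$ is at most an absolute constant times the sum of the standardized third absolute moments (Chen and Shao, 2004, Theorem 2.6). By (15), this bound is
$$O\big(N\delta^{-1/2}(NM)^{-3/2}\big)=O\big((N\delta)^{-1/2}M^{-3/2}\big)=o(1).$$
Thus $\xi_n=-p(x)^2\{\tilde L_n(u)-\mathbb E\tilde L_n(u)\}/(\nu\sqrt{V(x)})$ is asymptotically standard normal.

*Step 6: Conclusion.* Let $\Delta_n(u)=1-p(Q_n(u))L_n(u)$. Since $p(x)q(u)=1$,
$$\Delta_n=-p(x)(L_n-q)-q\,\{p(Q_n)-p(x)\}-\{p(Q_n)-p(x)\}(L_n-q).$$
Both $Q_n-Q$ and $\tilde L_n-q$ are $O(r)$ in $L^2$. By (13) and the boundedness of $p$, the last term is therefore $o(r)$ in $L^1$. Differentiating $\Gamma\circ F=\kappa_1\sigma^2/(fp)$ twice gives
$$p(x)\Gamma''(u)+q(u)p'(x)\Gamma'(u)=-2B(x)/p(x).$$
Together with (11) and (13), this shows that
$$p(x)\Delta_n(u)=\tau^2B(x)+\nu\sqrt{V(x)}\,\xi_n+R_n(u),\qquad \sup_u\mathbb E|R_n(u)|=o(r).\tag{16}$$
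Part (i) follows, because $\hat p(\hat x)-p(\hat x)=\Delta_n(u)/L_n(u)$ and $1/L_n(u)\to p(x)$ in probability.

For part (ii), substitution gives $\int_I|\hat p-p|=\int_{\hat F(I)}|\Delta_n(u)|\,du$. By Step 1, the endpoints of $\hat F(I)$ converge in probability to those of $F(I)$. Since $\mathbb E|\Delta_n|=O(r)$ uniformly, we may replace $\hat F(I)$ by $F(I)$ at a cost of $o_P(r)$. With $du=p(x)\,dx$ and (16), we obtain
$$\frac1r\int_I|\hat p-p|=\int_ID_n(x)\,dx+o_P(1),\qquad D_n(x)=\frac{|\tau^2B(x)+\nu\sqrt{V(x)}\,\xi_n(x)|}r .$$
The $D_n(x)$ have uniformly bounded second moments. By Step 5 and uniform integrability, replacing $\xi_n(x)$ by a standard normal variable changes $\mathbb ED_n(x)$ by $o(1)$. For $x\ne x'$, the last statement of Step 4 shows that $D_n(x)$ and $D_n(x')$ are within $o(1)$ in $L^2$ of independent variables. Hence $\operatorname{Var}\int_ID_n\to0$, and dominated convergence completes the proof. □

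## References

Aït-Sahalia, Y. and Duarte, J. (2003). Nonparametric option pricing under shape restrictions. *J. Econometrics* **116**, 9-47.

Aït-Sahalia, Y. and Lo, A. W. (1998). Nonparametric estimation of state-price densities implicit in financial asset prices. *J. Finance* **53**, 499-547.

Anevski, D. and Fougères, A.-L. (2019). Limit properties of the monotone rearrangement for density and regression function estimation. *Bernoulli* **25**, 549-583.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Birke, M. and Dette, H. (2007). Estimating a convex function in nonparametric regression. *Scand. J. Statist.* **34**, 384-404.

Birke, M. and Pilz, K. F. (2007). Nonparametric option pricing with no-arbitrage constraints. Preprint of September 6, 2007, to which our citations refer. Published in *J. Financial Econometrics* **7** (2009), 53-76.

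Breeden, D. and Litzenberger, R. (1978). Prices of state-contingent claims implicit in option prices. *J. Business* **51**, 621-651.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32**, 1985-2028.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78**, 1093-1125.

Coron, J.-M. (1984). The continuity of the rearrangement in $W^{1,p}(\mathbb R)$. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **11**, 57-85.

Dette, H., Kroll, M. and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

Dette, H., Neumeyer, N. and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* **12**, 469-490.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11**, 896-904.

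Geman, D. and Horowitz, J. (1980). Occupation densities. *Ann. Probab.* **8**, 1-67.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86-95.

Lachièze-Rey, R. and Davydov, Y. (2011). Rearrangements of Gaussian fields. *Stochastic Process. Appl.* **121**. arXiv:0909.1288.

Sköld, M. and Hössjer, O. (1999). On the asymptotic variance of the continuous-time kernel density estimator. *Statist. Probab. Lett.* **44**, 97-106.

Yatchew, A. and Härdle, W. (2006). Nonparametric state price density estimation using constrained least squares and the bootstrap. *J. Econometrics* **133**, 579-599.
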